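# Asymmetric Walk-Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *asymmetric traveling salesman walk problem*, every edge of a connected graph has a nonnegative cost in each of its two directions, and we seek a cheapest walk from $s$ to $t$ through all vertices. Lam and Newman determined the graphs on which the cut relaxation of the symmetric problem is exact. We answer the same question for asymmetric costs. For fixed $s$ and $t$, the Held–Karp polyhedron is integral if and only if four labeled minors are excluded. It is integral for all $s$ and $t$ if and only if the graph has no $K_4$ or $C_5$ minor.

For closed walks, we allow any subset of the vertices to be the cities. There are then two forbidden rooted minors, and the polyhedron is integral whenever the cities lie on one face of a plane graph. In both settings, an integral polyhedron has the integer decomposition property, and a nonintegral one has integrality gap at least $6/5$. For arbitrary digraphs, deciding integrality is coNP-complete, already for closed walks.

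## 1 Introduction

The asymmetric traveling salesman problem models a road network in which the cost of a road depends on the direction of travel. Let $G=(V,E)$ be a connected simple graph, and let $A$ contain the arcs $(u,v)$ and $(v,u)$ for each edge $uv$. We are given costs $c\in\mathbb R^A_{\ge0}$, a set $R\subseteq V$ of *cities*, and two cities $s$ and $t$, possibly equal. The task is to find a cheapest directed walk from $s$ to $t$ that visits every city.

Write $\delta^+(S)$ and $\delta^-(S)$ for the sets of arcs leaving and entering $S$. The Held–Karp relaxation minimizes $cx$ subject to

$$
\begin{array}{rll}
x(\delta^+(v))-x(\delta^-(v))=[v=s]-[v=t] & \text{for } v\in V, & (1)\\
x(\delta^-(S))\ge 1 & \text{for } S\subseteq V\setminus\{s\} \text{ with } S\cap R\neq\emptyset, & (2)\\
x\ge 0. & & (3)
\end{array}
$$

Most work on this relaxation concerns its worst case. Its integrality gap is at least 2 [CGK06]. It is bounded by a constant for tours [STV20] and for walks [KTV20], and a recent upper bound for both is $12.27$ [HY26]. For tours in planar graphs, a constant bound was known earlier [OS11].

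For symmetric costs, it is also known when the corresponding relaxation is exact. Fonlupt and Naddef [FN92] settled this for tours, and Lam and Newman [LN08] for walks. The paper [LN08] goes on to treat asymmetric walks, but only by an approximation algorithm. We ask the question that joins its two halves: *on which graphs is the relaxation exact for all asymmetric costs?*

### 1.1 Notation and definitions

An *instance* is a tuple $I=(G,R,s,t)$, and $Q(I)$ is the polyhedron (1)–(3). We study two kinds of instances.

- A *walk instance* $(G,s,t)$ has $R=V$. Reversing all arcs exchanges the roles of $s$ and $t$.
- A *tour instance* $(G,R)$ has $s=t$. Here $x$ is a circulation, so (2) says that $x(\delta^-(S))\ge1$ whenever $S$ *splits* $R$, that is, contains some but not all cities. The choice of $s$ is immaterial.

A *$k$-solution* is an integer point of $kQ(I)$. We view it as a digraph with $x_a$ copies of each arc $a$. A nonnegative integer vector satisfying (1) is a 1-solution exactly when all cities lie in one weak component of this digraph. That component has an Euler trail from $s$ to $t$. In particular, the 1-solutions of a walk instance are precisely its traveling salesman walks.

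We call $I$ *perfect* if all extreme points of $Q(I)$ are integral. We call it *decomposable* if, for every $k\ge1$, every $k$-solution is a sum of $k$ 1-solutions. This is the integer decomposition property of $Q(I)$. The *gap* of $I$ is the least $\alpha\geq 1$ such that, for all $c\ge0$, the cheapest walk costs at most $\alpha\min\{cx:x\in Q(I)\}$.

A perfect instance has gap 1. A decomposable instance is perfect, since every rational point of $Q(I)$ is then an average of 1-solutions.

For the graphs $K_{2,n}$ and $K_{1,1,n}$, we call the $n$ vertices of the last class *tips* and the other two vertices *hubs*. For $Z\subseteq V$, we write $N(Z)$ for the set of vertices outside $Z$ with a neighbor in $Z$.

**Example 1.1** Take the walk instance on the 5-cycle $s,u,t,q,p$. Put $x=1$ on $(s,u)$ and $(u,t)$, put $x=1/2$ on both directions of $sp$, $pq$ and $qt$, and put $x=0$ elsewhere. This point is feasible. Give cost 1 to $(t,q),(q,p),(p,s)$, cost 2 to $(t,u),(u,s)$, and cost 0 to the other arcs. Then $cx=3/2$.

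A walk that avoids the arcs of cost 2 must traverse $s,u,t$. It therefore uses each of $sp,pq,qt$ at least as often towards $s$ as towards $t$. It uses at least two of these three edges. So every walk costs at least 2, and the gap is at least $4/3$.

### 1.2 Our results

We characterize the perfect walk instances by four forbidden minors, and the perfect tour instances by two. For both kinds, being perfect, being decomposable and having gap below $6/5$ are equivalent. Section 2 states these theorems and proves that the minors must be excluded. Section 3 describes the tour instances without the two minors. Section 4 decomposes their solutions; its main step is an explicit decomposition for cities on one face of a plane graph. Section 5 deduces the theorem for walks. We do not treat the case in which both $s\ne t$ and $R\neq V$.

Forbidding some arcs amounts to taking a face of $Q(I)$, so our positive results hold for every digraph whose underlying graph is $G$. In Section 6 we show that recognizing the individual digraphs with an integral polyhedron is coNP-complete.

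The closest earlier results are the symmetric characterizations [FN92, LN08]; see also [CFP16]. Chopra and Rinaldi [CR96] studied facets of the convex hull of asymmetric tours. Chopra [Cho92] showed that on series-parallel digraphs the cut inequalities describe the dominant of the strongly connected spanning subgraphs. Our theorem shows that integrality can fail on these graphs once (1) is imposed. We know of no earlier proof that (1)–(3) is integral even for tours in outerplanar graphs.

## 2 Asymmetric Walk-Perfection

In the symmetric problem, a graph is *walk-perfect* if, for all $s$ and $t$, the cut and nonnegativity inequalities describe the convex hull of its traveling salesman walks. When only $s=t$ is considered, there are three forbidden minors [FN92]. For walks there is one.

**Theorem 2.1** [LN08] *The connected walk-perfect graphs are those with no $C_6$ minor.*

By Example 1.1, the asymmetric answer must be different.

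A *minor* of an instance is obtained by deleting and contracting edges, keeping the graph connected and discarding loops and parallel edges. A contracted vertex inherits the labels $s$ and $t$ from the ends of the edge, and it is a city if either end was. To exhibit a minor it suffices to give disjoint connected branch sets with the required adjacencies, cities and labels, since the other vertices can be absorbed into them.

Let $\Theta$ be the graph formed by the three paths $a,u,b$ and $a,u',b$ and $a,p,q,b$. The *forbidden instances* are the following.

- $K_4$, with $s=t$ and all four vertices cities.
- $\Theta$, with $s=t$ and with $u,u',p,q$ cities. The vertices $a$ and $b$ may or may not be cities.
- The walk instance $C_5$, with $s$ and $t$ distinct and nonadjacent.
- The walk instance $\Theta^*$, obtained from $\Theta$ by replacing $p$ with two nonadjacent vertices $s$ and $t$, each adjacent to $a$ and $q$.

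In the first two, the label $s=t$ may be on any city.

**Theorem 2.2** *For a walk instance $(G,s,t)$, the following are equivalent.*

1. *It is decomposable.*
2. *It is perfect.*
3. *Its gap is less than $6/5$.*
4. *None of the four forbidden instances is a minor of it.*

The graphs $\Theta$ and $\Theta^*$ contain 5-cycles. This gives the counterpart of Theorem 2.1.

**Corollary 2.3** *The instance $(G,s,t)$ is perfect for all $s$ and $t$ if and only if the graph $G$ has no $K_4$ minor and no $C_5$ minor.*

The proof of Theorem 2.2 uses tours that may skip some vertices, and we characterize these as well.

**Theorem 2.4** *For a tour instance $(G,R)$, the following are equivalent.*

1. *It is decomposable.*
2. *It is perfect.*
3. *Its gap is less than $6/5$.*
4. *Neither of the forbidden instances $K_4$ and $\Theta$ is a minor of it.*

Each of these two minors needs only four cities, which yields a local criterion.

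**Corollary 2.5** *If $|R|\ge4$, then the tour instance $(G,R)$ is perfect if and only if $(G,R')$ is perfect for every four-element set $R'\subseteq R$.*

In both theorems we have already seen that $1\Rightarrow2\Rightarrow3$. The next two lemmas prove $3\Rightarrow4$. The use of minors and blocks follows [FN92, LN08].

**Lemma 2.6** *Let $I'$ be a minor of $I$. The gap of $I'$ is at most that of $I$. If $I$ is decomposable, then so is $I'$.*

*Proof.* Partition $V$ into the branch sets, fix a spanning tree of each, and fix an edge of $G$ to represent each edge of the minor. Given $x'\in kQ(I')$, place its values on the representing arcs. Within each tree, route flow to restore the degree equations, and then add $k$ to both directions of every tree edge.

A set that splits a branch set is entered by a tree arc. Every other set is a union of branch sets. Hence the resulting vector $x$ lies in $kQ(I)$, and it can be taken integral if $x'$ is. Conversely, contracting the trees turns a 1-solution of $I$ on these arcs into a 1-solution of $I'$. So a decomposition of $x$ gives one of $x'$.

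Given costs for $I'$, copy them to the representing arcs. Give the tree arcs cost 0 and all remaining arcs a sufficiently large cost. By the two constructions above, the LP optimum of $I$ is at most that of $I'$, and the cheapest walk of $I$ costs at least as much as that of $I'$. □

**Lemma 2.7** *Every forbidden instance has gap at least $6/5$.*

*Proof.* Example 1.1 treats $C_5$. In each other case we give a feasible $x$ of cost 10 and show that every walk costs at least 12. Arcs that are not mentioned have $x=0$ and cost 12, so we may assume that the walk avoids them.

For $K_4$, give cost 3 to the arcs of the directed cycle $1,2,3,4$ and cost 2 to both directions of $13$ and $24$. Put $x=1/2$ on these eight arcs. The arcs of cost 3 are the ones between $\{1,3\}$ and $\{2,4\}$, so a tour uses a positive even number of them. If it uses four or more, it costs at least 12. The only Hamiltonian cycle on the eight arcs is $1,2,3,4$. So a tour that uses exactly two has at least five arcs, and costs at least $2\cdot3+3\cdot2=12$.

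For $\Theta$, put $x=1$ and cost 1 on $(a,u),(u,b),(b,u'),(u',a)$. Put $x=1/2$ and cost 2 on both directions of $ap,pq,qb$. This circulation has total value 1 on each edge of a 2-edge-connected graph, so it is feasible. A tour traverses each short path at least once. If its net flow along the long path is zero, it uses at least two edges of that path in both directions, and costs at least $4+8$. Otherwise it uses all three of these edges and makes at least three traversals of short paths, and costs at least $6+6$.

For $\Theta^*$, use the same data, letting the arcs out of $p$ leave $s$ and the arcs into $p$ enter $t$. Inequality (2) follows from (1) if $t\in S$, and is an inequality for $\Theta$ otherwise. A walk becomes a tour of $\Theta$ of the same cost when $s$ and $t$ are identified. □

The point on $K_4$ is the familiar four-city example, whose gap is exactly $6/5$ [EM08]. So the constant in the theorems cannot be raised.

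It remains to prove $4\Rightarrow1$. We regard each block of $G$ as an instance, namely the minor obtained by contracting all edges outside it.

**Lemma 2.8** *An instance is decomposable if all its blocks are.*

*Proof.* Let $G$ be the union of connected graphs $G_1$ and $G_2$ that share only a vertex $v$. Let $I_1$ and $I_2$ be the instances on $G_1$ and $G_2$ obtained by contracting the other side. By induction, both are decomposable.

A $k$-solution restricts to $k$-solutions of $I_1$ and $I_2$. Decompose both and add the parts in pairs. Each sum satisfies (1) away from $v$, and hence also at $v$. If both sides contain cities, then $v$ is a city of $I_1$ and of $I_2$, so each sum connects all cities to $v$. If only one side contains cities, the part on that side already connects them. □

## 3 $[K_4,\Theta]$ Minor Free Tour Instances

In this section we describe the blocks that satisfy condition 4 of Theorem 2.4. A *reduction* of a tour instance deletes a set $Z\subseteq V\setminus R$ with $|N(Z)|\le3$ and makes $N(Z)$ a clique.

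We use two known results. The first appears in the work of Fabila-Monroy and Wood on rooted $K_4$ minors.

**Lemma 3.1** [FW13, Lemma 7] *Suppose that a cycle passes through $r_1,r_2,r_3,r_4$ in this order, and that the graph has an $r_1$-$r_3$ path disjoint from an $r_2$-$r_4$ path. Then it has a $K_4$ minor with $r_1,\dots,r_4$ in different branch sets.*

The second is the two paths theorem, due in various forms to Jung, Robertson, Seymour, Shiloach and Thomassen. We use the following consequence of [KTW18, Theorem 1.3], obtained by adding a cycle with vertex set $R$.

**Theorem 3.2** *Let $R$ be cyclically ordered, with $|R|\geq4$. Suppose that there are no cities $r_1,r_2,r_3,r_4$ in this order with an $r_1$-$r_3$ path disjoint from an $r_2$-$r_4$ path. Then some sequence of reductions turns $G$ into a plane graph with all cities on the outer face.*

These results apply when a cycle contains all the cities. The next lemma handles the other case.

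**Lemma 3.3** *Let $G$ be 2-connected, let $|R|\ge4$, and let $(G,R)$ have no $K_4$ or $\Theta$ minor. If no cycle contains $R$, then there are vertices $a,b$ such that each component of $G-\{a,b\}$ has at most one city.*

*Proof.* Let $C$ be a cycle with as many cities as possible. A city outside $C$ is joined to $C$ by two paths that share only that city and end at distinct vertices $a,b$. Both $a$-$b$ paths of $C$ have an inner city, since otherwise we could reroute $C$ and gain a city.

So there are three internally disjoint $a$-$b$ paths with inner cities. In any family of three or more such paths, each path has exactly one inner city, or we get a $\Theta$ minor. In particular,

$$\text{no cycle contains more than } 2+|R\cap\{a,b\}| \text{ cities.}\qquad(4)$$

Take a largest such family $P_1,\dots,P_n$. Let $u_i$ be the inner city of $P_i$, and let $U$ be the union of the paths.

*Claim: every city lies in $U$.* Suppose that a city $r$ does not. Take two paths from $r$ to $U$ that share only $r$ and meet $U$ only at their ends. By the choice of $n$, these ends are not $a$ and $b$. Neither end is an inner vertex of some $P_i$ other than $u_i$, since contracting its path would give $P_i$ a second inner city.

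So we may assume that one end is $u_1$ and the other is $a$ or $u_2$. If it is $a$, rerouting $P_1$ through $r$ gives $P_1$ two inner cities. If it is $u_2$, there is a cycle through $a,u_1,r,u_2,b,u_3$, contrary to (4). This proves the claim.

It remains to show that the interiors $X_i$ of the paths $P_i$ lie in different components of $G-\{a,b\}$. Otherwise some path with no inner vertex in $U$ joins, say, $X_1$ to $X_2$. Add its inner vertices to $X_1$.

If $n\ge4$, we get a $\Theta$ minor, with $X_1,X_2$ on the long path and $X_3,X_4$ on the short paths. If $n=3$, the claim and $|R|\ge4$ imply that $a$ or $b$ is a city, say $a$. Then $\{a\},X_1,X_2,X_3\cup\{b\}$ form a $K_4$ minor. Both outcomes are excluded. □

**Theorem 3.4** *Let $(G,R)$ have no $K_4$ or $\Theta$ minor. Then reductions turn each block into one of the following:*

*(a) a plane graph with all cities on the outer face;*

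*(b) a spanning subgraph of $K_{1,1,n}$, with $n\ge2$, in which all tips are cities.*

*Proof.* If the block has at most three cities, one reduction deletes all its other vertices, which gives (a). So assume it has at least four. If a cycle contains them all, order them along it. Lemma 3.1 and Theorem 3.2 then give (a).

Otherwise take $a,b$ from Lemma 3.3. For each component of the block minus $\{a,b\}$, the set of its vertices that are not cities has at most three neighbors. Reducing these sets gives (b). □

No vertex can be removed by a reduction when $R=V$.

**Corollary 3.5** *A 2-connected graph with no $K_4$ or $\Theta$ minor is outerplanar, or is $K_{2,n}$ or $K_{1,1,n}$ for some $n\ge3$.*

## 4 Characterization of Perfect Tour Instances

We now show that reductions can be undone, and that both outcomes of Theorem 3.4 are decomposable. To *split off* a vertex $z$ of an Eulerian digraph, pair its entering arcs with its leaving arcs, replace each pair $(u,z),(z,v)$ by $(u,v)$, and delete $z$.

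**Theorem 4.1** [Fra89, Jac88] *Any vertex of an Eulerian digraph can be split off without changing the maximum number of arc-disjoint paths between any two other vertices.*

**Lemma 4.2** *If a reduction of a tour instance is decomposable, then so is the instance.*

*Proof.* Let $x$ be a $k$-solution, and split off the vertices of $Z$ one at a time, setting aside any loops that arise. Each new arc stands for a trail of $x$, and at the end every new arc joins two vertices of $N(Z)$. By Theorem 4.1 and Menger's theorem, we obtain a $k$-solution of the reduced instance. Decompose it and replace the arcs by their trails. The loops stand for closed trails, which we add to the first part. □

The next theorem is the center of the proof. Representing a planar circulation by a potential on the faces is a classical device [Has81]. The fact that high connectivity forces large dual distances was used for the asymmetric problem in [OS11]. We split the potential into $k$ integer potentials, all of which are odd at dual distance $k$ from the boundary. Since an odd number is not zero, this will force each part to connect the cities.

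**Theorem 4.3** *If $G$ is a plane graph with all cities on the outer face, then the tour instance $(G,R)$ is decomposable.*

*Proof.* If there is only one city, then $0$ is a 1-solution and the statement is trivial. Otherwise let $x$ be a $k$-solution. Draw the digraph $x$ in a closed disc so that it meets the boundary circle exactly in the cities. The cities cut the circle into open *segments*.

Call the components of the disc minus the drawing *regions*. The dual graph has the regions as its vertices, and one undirected edge across each arc. A dual path between the regions of two different segments gives a curve that splits $R$. This curve crosses at least $k$ arcs in each direction. Hence

$$\text{the regions of two different segments are at dual distance at least } 2k.\qquad(5)$$

Let $d(f)$ be the dual distance from a region $f$ to the nearest region containing a segment. Let $\pi(f)$ be the winding number of the circulation $x$ around $f$. Then $\pi=0$ on the regions containing segments, and $\pi$ is larger by 1 on the left of an arc than on its right. Therefore $|\pi(f)|\le d(f)$ and $\pi(f)\equiv d(f)\pmod 2$. In particular, $d$ changes by exactly 1 across every arc.

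*Splitting the potential.* For an integer $j$, write $j+k=2k\alpha+2\beta+\varepsilon$ with integers $\alpha$, $0\le\beta<k$ and $\varepsilon\in\{0,1\}$. Let $O(j)$ be the multiset with

- $\beta$ entries equal to $2\alpha+1$,
- one entry equal to $2\alpha-1+\varepsilon$, and
- $k-\beta-1$ entries equal to $2\alpha-1$.

Its $k$ entries sum to $j$, and $O(j+1)$ arises from $O(j)$ by raising one entry by 1.

Assign a multiset $M(f)$ of $k$ integers to each region. If $d(f)\ge k$, let $M(f)=O(\pi(f))$. If $d(f)\le k$, let $M(f)$ have

$$\frac{d(f)+\pi(f)}2\ \text{ entries } 1,\qquad \frac{d(f)-\pi(f)}2\ \text{ entries } -1,\qquad k-d(f)\ \text{ entries } 0.$$

When $d(f)=k$, both rules give the multiset of entries $\pm1$ with sum $\pi(f)$.

Suppose that an arc has $f$ on its right and $g$ on its left. Then $M(g)$ arises from $M(f)$ by raising one entry by 1. This is clear if $d(f),d(g)\ge k$. Otherwise $d(f),d(g)\le k$. In that case a $0$ becomes $1$ if $d(g)=d(f)+1$, and a $-1$ becomes $0$ if $d(g)=d(f)-1$.

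List $M(f)$ in order as $\mu_1(f)\le\dots\le\mu_k(f)$. Raising one entry of an integer multiset by 1 changes exactly one position of the sorted list. So for each arc there is a unique $i$ with $\mu_i(g)=\mu_i(f)+1$, and the other positions agree. Give the arc color $i$.

*Each color is a 1-solution.* Set $\mu_i=0$ outside the disc, which agrees with its value along the segments. The changes of $\mu_i$ around any vertex sum to zero. Hence the arcs of color $i$ form a circulation.

Now take two consecutive cities $r,r'$, and let $f_0$ be the region containing a segment between them. Erase all arcs not of color $i$, and let $F$ be the region of the remaining drawing that contains $f_0$. Each original region in $F$ is reached from $f_0$ by crossing erased arcs only, so $\mu_i=0$ on all of them.

By (5), a region at distance exactly $k$ from $f_0$ has $d=k$, and so has $\mu_i=\pm1$. Thus $F$ contains no such region, and therefore contains no other segment. The boundary of $F$ then contains a walk from $r$ to $r'$ along arcs of color $i$, with directions ignored. So all cities lie in one weak component of color $i$. □

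We turn to outcome (b), and prove a little more for use in Section 5. A *two-sided book* is a walk instance with pairwise adjacent vertices $s,v,t$, in which every other vertex, called a tip, has exactly two neighbors: $v$ and one of $s,t$. We allow $s=t$, in which case the graph is $K_{1,1,n}$ with hubs $s$ and $v$.

We use two standard consequences of the integrality of flows (see [Sch03]).

- The edges of a bipartite multigraph can be $k$-colored so that, at each node, the numbers of edges of any two colors differ by at most 1.
- An integer $s$-$t$ flow of value $k$ is a sum of $k$ integer flows of value 1, in each of which an arc of value $z$ carries $\lfloor z/k\rfloor$ or $\lceil z/k\rceil$. An integer circulation splits into $k$ circulations in the same way.

**Lemma 4.4** *Every two-sided book is decomposable. Moreover, if $u_0$ is a tip adjacent to $s$, a $k$-solution $x$ can be decomposed so that $\min\{k,x_{(u_0,s)}\}$ of the parts use the arc $(u_0,s)$.*

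*Proof.* Let $u$ be a tip with neighbors $v$ and $h\in\{s,t\}$. Pair the arcs entering $u$ with those leaving it. There are at least $k$ pairs. Each is an *inward link* $h,u,v$, an *outward link* $v,u,h$, or a *loop* $h,u,h$ or $v,u,v$. Two opposite links use the same arcs as a loop at $h$ and a loop at $v$, so we may exchange one such couple for the other.

Start with a pairing in which the loops of each tip are all at one vertex. Count the single arcs between $v$ and $\{s,t\}$ as links too. Let $m$ be the number of inward links, which equals the number of outward links. The set consisting of $v$ and the tips with loops at $v$ is entered by exactly $m$ arcs. So $m\ge k$.

While $m>k$ and some tip has two opposite links, exchange them for two loops. We then color the links, and the arcs between $s$ and $t$, with $k$ colors so that:

(i) each color satisfies (1) and contains an inward link;

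(ii) the links of each tip have distinct colors or use all $k$ colors;

(iii) the same holds for the outward links of $u_0$.

*Case 1. $m=k$.* Form a bipartite multigraph with two nodes, "in" and "out", on one side. Each link is an edge from the node for its direction to a node for its tip, or to a private node if it is a single arc. Color this graph evenly. Every color gets exactly one inward and one outward link, and (ii) and (iii) hold.

If $s=t$, then (i) holds as well. Otherwise, let $\varphi_i\in\{-1,0,1\}$ be the net flow from $s$ to $v$ on the links of color $i$. The degree equation at $s$ gives $\sum_i(1-\varphi_i)=x_{(s,t)}-x_{(t,s)}$. Give color $i$ exactly $1-\varphi_i$ copies of $(s,t)$. The remaining arcs between $s$ and $t$ form opposite pairs, which we add to any color. Now (i) holds.

*Case 2. No tip has two opposite links.* Replace $v$ by an arc $(v^-,v^+)$ carrying $m$ units. Inward links now end at $v^-$, and outward links start at $v^+$. Merge the links of each tip into one arc whose value is their number. Together with the arcs between $s$ and $t$, this gives an $s$-$t$ flow of value $k$, or a circulation if $s=t$. Split it evenly into $k$ parts. This gives (ii) and (iii), and it gives (i) because $m\ge k$.

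By (i), every color connects $s$, $t$ and $v$. Hand out the loops of each tip one at a time, always to a color that does not yet visit the tip if there is one. By (ii), every color ends up visiting every tip, and so is a 1-solution.

For $u_0$, hand out the loops at $s$ first. Once all colors visit $u_0$, give any further loops at $s$ to colors that lack $(u_0,s)$, as long as there are any. The copies of $(u_0,s)$ lie exactly in these loops and in the outward links of $u_0$. So (iii) gives the last assertion. □

**Lemma 4.5** *A tour instance on $K_{1,1,n}$, with $n\ge2$, is decomposable if all tips are cities.*

*Proof.* Call the hubs $h$ and $v$. Given a $k$-solution, form links and loops as above, with the loops of each tip at one hub. Let $m$ be the number of links in each direction. Every set separating the hubs is entered by at least $m$ arcs. So if $m\ge k$, we have a $k$-solution for $R=V$, and Lemma 4.4 applies.

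Suppose that $m<k$. Consider a set consisting of $v$, the tips with loops at $v$, and any selection of the tips without loops. It is entered by exactly $m$ arcs, so it does not split $R$. Since $n\ge2$, it follows that all tips have loops at the same hub. By symmetry this hub is $h$, and then $v$ is not a city.

If a tip $u$ has $\ell$ loops, then $\{v,u\}$ splits $R$ and is entered by $m+\ell$ arcs. Thus $\ell\ge k-m$. We can therefore remove $k-m$ 1-solutions, each made of one loop from every tip. If $m>0$, what remains is an $m$-solution for $R=V$, and Lemma 4.4 applies. If $m=0$, add the remaining loops to any part. □

*Proof of Theorem 2.4.* Assume condition 4. Each block reduces to an instance listed in Theorem 3.4. These instances are decomposable by Theorem 4.3 and Lemma 4.5. Lemmas 4.2 and 2.8 now give condition 1. □

The proof also shows that the structure in Theorem 3.4 characterizes the perfect tour instances. For $R=V$, they are the graphs whose blocks are outerplanar, $K_{2,n}$ or $K_{1,1,n}$. The arcs of any $k$-arc-connected Eulerian digraph on such a graph can be partitioned into $k$ spanning closed trails.

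## 5 Characterization of Perfect Walk Instances

In this section $(G,s,t)$ is a walk instance with $s\ne t$ and $|V|\ge3$, unless stated otherwise. Lam and Newman relate walks to tours by attaching a path between $s$ and $t$ [LN08, Section 5]. We do the same, but we also remove $s$ and $t$ from the set of cities, which makes a reduction available.

Let $G^+$ be $G$ with a new vertex $w$ adjacent to $s$ and $t$, and let $R^+=(V\setminus\{s,t\})\cup\{w\}$. For a $k$-solution $x$, let $x^+$ be $x$ together with $k$ copies each of $(t,w)$ and $(w,s)$. This digraph is Eulerian. It is $k$-arc-connected, since a nonempty set avoiding $w$ either contains $s$ or is covered by (2).

**Lemma 5.1** *If $(G^+,R^+)$ is decomposable, then so is $(G,s,t)$.*

*Proof.* Decompose $x^+$. Each of the $k$ parts connects $w$ to another city, so it traverses $t,w,s$, and it must do so exactly once. Each part is therefore a closed trail through all vertices of $G^+$. Deleting $w$ leaves an $s$-$t$ walk through all of $V$. □

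The converse is false, as two-sided books with many tips on each side show. We need one more family that Lemma 5.1 does not cover.

**Lemma 5.2** *Let $G$ be obtained from $K_{1,1,n}$ by adding a vertex $t$ adjacent to a hub $s$ and a tip $u_0$. Then $(G,s,t)$ is decomposable.*

*Proof.* Split off $t$ in $x^+$ by Theorem 4.1, setting loops aside. Now $w$ is entered by some number $j$ of arcs from $u_0$ and by $k-j$ arcs from $s$. All arcs leaving $w$ go to $s$. Replace the $j$ paths $u_0,w,s$ by arcs $(u_0,s)$, and remove the $k-j$ cycles $s,w,s$.

This does not change the number of arcs entering any set that avoids $s$ and $w$. So we have a $k$-solution of the tour instance on $K_{1,1,n}$ in which all vertices are cities. By Lemma 4.4, it has a decomposition in which at least $j$ parts use $(u_0,s)$.

In $j$ of these parts, turn one copy of this arc back into $u_0,w,s$. Give a cycle $s,w,s$ to each of the other $k-j$ parts. Undo the splitting, and add the closed trails that were set aside to any part. Each part is now a closed trail through all vertices of $G^+$ that visits $w$ once. Deleting $w$ gives the decomposition. □

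For a graph $B$ with a distinguished edge $yz$, we define three types.

- *Type 1:* $B$ has an outerplanar drawing with $yz$ on the outer face. This includes $B=K_2$.
- *Type 2:* $B=K_{1,1,n}$ with $n\ge2$, and $y,z$ are the hubs.
- *Type 3:* $B$ is $K_{2,n}$ or $K_{1,1,n}$ with $n\ge3$, and $yz$ joins a hub to a tip.

**Lemma 5.3** *Let $B$ be 2-connected or $K_2$, and let $yz$ be an edge. If $(B,y,y)$ and $(B,y,z)$ have no forbidden minor, then $(B,yz)$ has one of the three types.*

*Proof.* By Corollary 3.5, the only case to consider is that $B$ is outerplanar and $yz$ is a chord of its outer cycle. This cycle has length 4, since otherwise $(B,y,z)$ has a $C_5$ minor. Hence $B=K_{1,1,2}$, which has type 2. □

**Lemma 5.4** *Suppose that $N(\{s,t\})=\{y,z\}$. Let $B$ be $G-\{s,t\}$ with the edge $yz$ added if it is absent. If $(B,yz)$ has type 1 or 2, then $(G,s,t)$ is decomposable.*

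*Proof.* Reduce the set $\{s,t\}$ in $(G^+,R^+)$. The result is $B$ with the vertex $w$ joined to $y$ and $z$. This graph is outerplanar or is $K_{1,1,n+1}$, so it is decomposable by Theorem 4.3 or Lemma 4.5. Apply Lemmas 4.2 and 5.1. □

We also use the following fact about 2-connected graphs.

(∗) *If deleting $y$ and $z$ leaves a component $K$ with at least two vertices, then some $y$-$z$ path has at least two inner vertices, all in $K$.*

Indeed, we can choose distinct neighbors of $y$ and $z$ in $K$, since otherwise their only neighbor in $K$ would be a cut vertex.

*Proof of Theorem 2.2.* Assume condition 4. By Lemma 2.8 we may assume that $G$ is a block, and by Theorem 2.4 that $s\ne t$. A single edge $st$ is a minor of a two-sided book. So let $G$ be 2-connected, and let $G'$ be $G$ with the edge $st$ deleted if it is present.

*Case 1. $G'$ is 2-connected.*

Then $G'$ has a cycle through $s$ and $t$. Every such cycle has length 4, since there is no $C_5$ minor. Fix one, say $s,y,t,z$. Each component $K$ of $G-\{s,y,t,z\}$ has at least two neighbors on it. No two of them are consecutive, or we could lengthen the cycle. So $N(K)$ is $\{s,t\}$ or $\{y,z\}$.

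*Case 1.1. Some component has $N(K)=\{s,t\}$.* By (∗), each such component is a single vertex, as otherwise $G'$ has a longer cycle through $s$ and $t$. For the same reason, no $y$-$z$ path avoids $s$ and $t$. Thus $G$ is $K_{2,n}$ or $K_{1,1,n}$ with hubs $s,t$. Lemmas 4.5 and 5.1 apply.

*Case 1.2. No component has $N(K)=\{s,t\}$.* Then $N(\{s,t\})=\{y,z\}$. Define $B$ as in Lemma 5.4. It is 2-connected or $K_2$, because the edge $yz$ can replace any detour through $\{s,t\}$. Contracting $s$ into $y$, and $t$ into $y$ or $z$, shows that $(B,y,y)$ and $(B,y,z)$ are minors of $(G,s,t)$. So Lemma 5.3 applies.

Suppose that $(B,yz)$ has type 3, with hub $y$ and tip $z$. The two hubs, $z$, two other tips, $s$ and $t$ then span a copy of $\Theta^*$, which is excluded. Hence the type is 1 or 2, and Lemma 5.4 applies.

*Case 2. $G'$ is not 2-connected.*

Then $st\in E$, and the blocks of $G'$ form a chain $B_1,\dots,B_r$ with $r\ge2$. Put $v_0=s$ and $v_r=t$, and for $0<i<r$ let $v_i$ be the common vertex of $B_i$ and $B_{i+1}$. Let $B_i'$ be $B_i$ with the distinguished edge $v_{i-1}v_i$, added if it is absent.

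Contracting the other blocks shows that $(B_i',v_{i-1},v_i)$ is a minor of $(G,s,t)$. There is also a $v_{i-1}$-$v_i$ path outside $B_i$ that contains $st$ and at least one other edge. Contracting all of this path except that other edge gives $B_i'$ as a minor with $s=t$. By Lemma 5.3, each $B_i'$ has one of the three types.

If all have type 1, glue them along their distinguished edges to the cycle $w,v_0,\dots,v_r$ with chord $st$. This shows that $G^+$ is outerplanar, so Theorem 4.3 and Lemma 5.1 apply.

Otherwise fix $i$ such that $B_i'$ has type 2 or 3. Let $L_j$ be the length of a longest $v_{j-1}$-$v_j$ path in $B_j$, so that $L_j=1$ only if $B_j$ is an edge. Put $L=\sum_{j\ne i}L_j$. After $st$ is contracted, there is a $v_{i-1}$-$v_i$ path of length $L$ that meets $B_i$ only in its ends.

*Case 2.1. $B_i'$ has type 2.* If $L\ge3$, this path and two tips give a $\Theta$ minor. So $L\le2$, and there are three possibilities.

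- $r=2$. By (∗), every vertex of the other block, apart from its two ends, is adjacent to just those ends. So $G$ is a spanning subgraph of a two-sided book with $v=v_1$.
- $r=3$, the other blocks are edges, and $i\in\{1,3\}$. Again $G$ is a spanning subgraph of a two-sided book, with the common vertex of the two edges as a tip.
- $r=3$, the other blocks are edges, and $i=2$. Then $N(\{s,t\})=\{v_1,v_2\}$.

Lemma 4.4 covers the first two possibilities, and Lemma 5.4 covers the third.

*Case 2.2. $B_i'$ has type 3.* Our path joins a hub to a tip, so it extends to a path of length $L+1$ between the hubs. If $L\ge2$, this path and two other tips give a $\Theta$ minor. So $L=1$.

By the symmetry between $s$ and $t$, we may assume that $i=1$ and that $B_2$ is the edge $v_1t$. If $s$ is a hub of $B_1'$, then $G$ is a spanning subgraph of the graph in Lemma 5.2. If $s$ is a tip, then $N(\{s,t\})$ consists of the two hubs, and Lemma 5.4 applies with $B=K_{1,1,n-1}$. □

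## 6 General Digraphs

For a strongly connected digraph $D$, let $Q(D)$ be the set of nonnegative circulations on $D$ with $x(\delta^-(S))\ge1$ for every nonempty proper vertex set $S$. If every arc has its reverse, then Theorem 2.4 and minor testing [RS95] decide in polynomial time whether $Q(D)$ is integral. Without this assumption, no such test exists unless P = NP.

**Theorem 6.1** *Deciding whether $Q(D)$ is integral, for a given strongly connected digraph $D$, is coNP-complete.*

*Proof.* A fractional extreme point, together with tight constraints that determine it, certifies nonintegrality. Its feasibility can be checked by minimum cut computations. So the problem is in coNP.

It is NP-complete to decide whether a digraph $H$ with distinct vertices $s_1,t_1,s_2,t_2$ has vertex-disjoint directed $s_1$-$t_1$ and $s_2$-$t_2$ paths [FHW80]. We may assume that $t_1$ is reachable from $s_1$. Add all arcs into $s_1$ and all arcs out of $t_1$. This makes $H$ strongly connected without changing the answer. Next, choose a directed cycle through each arc, and give each arc as many copies as there are chosen cycles through it. Now $H$ is Eulerian, and the answer is again unchanged.

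Take the disjoint union of $H$ and a directed 2-cycle on new vertices $p,q$, and subdivide every arc once. Let $W$ be the vertex set of the subdivided $H$, and let $x^0$ be the circulation with value 1 on all arcs so far. Obtain $D$ by adding the four arcs

$$(p,s_1),\quad(t_1,q),\quad(q,s_2),\quad(t_2,p),$$

on which we set $x^0=0$.

The inequalities for the subdividing vertices force $x\ge x^0$. This in turn implies every cut inequality except those for $W$ and its complement, and these two are equivalent. Hence

$$Q(D)=x^0+\{z\ge0:\ z\text{ is a circulation and } z(\delta^-(W))\ge1\}.$$

The extreme rays of the cone of nonnegative circulations are the directed cycles. So the extreme points of $Q(D)$ are the vectors $x^0+\chi^C/\ell(C)$, where $\chi^C$ is the incidence vector of a directed cycle $C$ that enters $W$ exactly $\ell(C)\ge1$ times.

Thus $Q(D)$ is nonintegral exactly when some directed cycle enters $W$ twice. Such a cycle uses all four new arcs, necessarily in the displayed cyclic order. It exists if and only if $H$ has the two disjoint paths. □

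## References

[CFP16] M. Conforti, S. Fiorini, and K. Pashkovich. Cut dominants and forbidden minors. *SIAM Journal on Discrete Mathematics*, 30:1571–1589, 2016.

[CGK06] M. Charikar, M. X. Goemans, and H. Karloff. On the integrality ratio for the asymmetric traveling salesman problem. *Mathematics of Operations Research*, 31:245–252, 2006.

[Cho92] S. Chopra. The equivalent subgraph and directed cut polyhedra on series-parallel graphs. *SIAM Journal on Discrete Mathematics*, 5:475–490, 1992.

[CR96] S. Chopra and G. Rinaldi. The graphical asymmetric traveling salesman polyhedron: symmetric inequalities. *SIAM Journal on Discrete Mathematics*, 9:602–624, 1996.

[EM08] P. Elliott-Magwood. *The Integrality Gap of the Asymmetric Travelling Salesman Problem*. Ph.D. thesis, University of Ottawa, 2008.

[FHW80] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10:111–121, 1980.

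[FN92] J. Fonlupt and D. Naddef. The traveling salesman problem in graphs with some excluded minors. *Mathematical Programming*, 53:147–172, 1992.

[Fra89] A. Frank. On connectivity properties of Eulerian digraphs. *Annals of Discrete Mathematics*, 41:179–194, 1989.

[FW13] R. Fabila-Monroy and D. R. Wood. Rooted $K_4$-minors. *Electronic Journal of Combinatorics*, 20(2), 2013. Numbering as in arXiv:1102.3760.

[Has81] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Information Processing Letters*, 13:107, 1981.

[HY26] M. Hajiaghayi and C. Yun. A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498, 2026.

[Jac88] B. Jackson. Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. *Journal of Graph Theory*, 12:429–436, 1988.

[KTV20] A. Köhne, V. Traub, and J. Vygen. The asymmetric traveling salesman path LP has constant integrality ratio. *Mathematical Programming*, 183:379–395, 2020.

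[KTW18] K. Kawarabayashi, R. Thomas, and P. Wollan. A new proof of the flat wall theorem. *Journal of Combinatorial Theory, Series B*, 129:204–238, 2018. Numbering as in arXiv:1207.6927.

[LN08] F. Lam and A. Newman. Traveling salesman path problems. *Mathematical Programming*, 113:39–59, 2008.

[OS11] S. Oveis Gharan and A. Saberi. The asymmetric traveling salesman problem on graphs with bounded genus. *Proc. of ACM-SIAM Symposium on Discrete Algorithms*, 2011.

[RS95] N. Robertson and P. D. Seymour. Graph minors XIII. The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63:65–110, 1995.

[Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[STV20] O. Svensson, J. Tarnawski, and L. A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67(6), 2020.
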